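\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\Ret}{Ret}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title[Partition Equivalence Is Decidable in Polynomial Time]{Partition Equivalence of Matrices and Convex Quadratic Programs Is Decidable in Polynomial Time}
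\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Color refinement shrinks a linear program by merging the variables and the constraints that it cannot tell apart. Grohe, Kersting, Mladenov, and Selman (2014) called two matrices \textit{partition equivalent} if they are connected by such merging steps and their inverses. They asked whether this relation is decidable, and whether it is decidable in polynomial time. We answer both questions affirmatively, for matrices and more generally for convex quadratic programs. Every equivalence class has a unique smallest member. For a rational $m\times n$ instance, it can be computed from fewer than $m+n$ linear programs. Conversely, testing equivalence to the $1\times1$ zero matrix is already as hard as linear programming. The extension to quadratic objectives uses the averaging argument that Chen, Chen, Liu, Wang, and Yin developed for graph neural networks on convex quadratic programs. Our proofs recover the partitions from the maps that transfer solutions.
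\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\textbf{Equitable partitions} are a basic tool for reducing the dimension of an optimization problem. A partition of the rows and of the columns of a matrix is equitable if each resulting block has constant row sums and constant column sums. Replacing every block by its row sum gives a \textit{factor} of the matrix. A linear program (LP) has the same optimal value as each of its factors, and solutions can be moved between them by linear maps \cite{MAK,GKMS}.

\paragraph{\textbf{Color refinement.}} The coarsest equitable partition is found in quasilinear time by color refinement, also known as the Weisfeiler--Lehman test. Its factor is called the \textit{core factor}. A factor forgets the sizes of the cells, so the core factor may have a proper factor of its own. Repeating the reduction until it stops gives the \textit{iterated core factor} \cite{GKMS}.

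\paragraph{\textbf{Partition equivalence.}} A reduction can also be undone. One may pass from a matrix to any larger matrix of which it is a factor, and then reduce the larger matrix in another way. Grohe, Kersting, Mladenov, and Selman \cite{GKMS} call two matrices \textit{partition equivalent} if a finite sequence of such steps connects them. They showed that equivalent matrices can have different iterated core factors, and left the following question open:
\begin{equation}\label{eq:question}
\begin{aligned}
&\textit{Is partition equivalence decidable?}\\
&\textit{If so, is it decidable in polynomial time?}
\end{aligned}
\end{equation}
The definition bounds neither the number of steps nor the sizes of the intermediate matrices. For the same reason it is not clear how to find a smallest matrix in a class, which is the best reduction that the method allows.

The theory behind \cite{GKMS} is the correspondence between equitable partitions of a graph and doubly stochastic matrices commuting with it \cite{Tinhofer,RSU,Godsil}. Later work treats convex quadratic programs \cite{MKK}, optimal orthogonal projections for conic programs \cite{PP}, approximate partitions \cite{KS}, and reflections and integer variables \cite{Hulst}. To our knowledge, question \eqref{eq:question} has remained open.

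Our treatment of quadratic objectives builds on the work of Chen, Chen, Liu, Wang, and Yin \cite{CCLWY} on graph neural networks. They show that averaging a feasible point over the color classes keeps it feasible and cannot increase a convex quadratic objective \cite[Theorem~A.2 and Lemma~A.4]{CCLWY}. The optimal solution of least norm is therefore fixed by averaging \cite[Theorem~A.3]{CCLWY}. We take the properties that make this argument work as the definition of a map between instances. The maps from an instance to itself form a convex set, and a similar least-norm argument, applied inside this set, produces partitions. These partitions carry nonuniform weights, which account for the cell sizes that a factor forgets.

\paragraph{\textbf{Contributions.}} All results are proved for linearly constrained convex quadratic programs, with matrices and LPs as special cases.
\begin{itemize}
\item (Normal form). Every partition equivalence class has a unique smallest member up to isomorphism. Any two equivalent instances are factors of a single instance, so one enlargement and one reduction always suffice.
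\item (Complexity). The normal form is computable in polynomial time, which answers both parts of \eqref{eq:question}. The decision problem is P-complete, and LP feasibility over the unit cube reduces to its complement with linear overhead.
\item (Beyond partitions). The coarser relation defined by all averaging maps also has unique smallest representatives. One LP suffices to compute them.
\end{itemize}

\section{Preliminaries}
\label{sec:pre}

A linearly constrained convex quadratic program (LCQP) has the form
\begin{equation}\label{eq:LCQP}
\min_{x\in\bR^W}~\tfrac12x^\top Qx+c^\top x,\qquad\textup{s.t.}~~Ax\circ b,\quad l\le x\le u,
\end{equation}
where $A\in\bR^{V\times W}$, the matrix $Q$ is symmetric with $Q\succeq0$, and $\circ\in\{\le,=,\ge\}^V$. The bounds may be infinite. The index sets $V$ and $W$ are disjoint and nonempty, with $m=|V|$ and $n=|W|$.

\paragraph{\textbf{Instances.}} An \textit{instance} is a triple $\cI=(A,Q,c)$ as above, together with a label on every index in $V\cup W$. For \eqref{eq:LCQP}, row $i$ has the label $(b_i,\circ_i)$ and column $j$ has the label $(l_j,u_j)$. A \textit{bare matrix} is an instance with $Q=0$, $c=0$, and one fixed label on all indices. Question \eqref{eq:question} concerns bare matrices. Two instances are \textit{isomorphic}, written $\cong$, if they differ by renaming rows and renaming columns. An instance is \textit{rational} if its entries are rational and its labels are given as strings.

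A matrix, possibly rectangular, is \textit{stochastic} if it is nonnegative and all its row sums are $1$. It \textit{respects labels} if each nonzero entry joins two indices with the same label. The \textit{support} of a square matrix is regarded as a digraph.

\paragraph{\textbf{Weighted partitions.}} A partition of $V$ into nonempty cells indexed by $T$ is described by $C\in\{0,1\}^{V\times T}$, where $C_{vt}=1$ if and only if $v$ lies in cell $t$. A \textit{weighted partition} is a pair $(C,R)$ in which $R\in\bQ^{T\times V}$ is stochastic and has the same support as $C^\top$. Thus each cell carries a positive rational probability vector, and $RC=I$. The weighted partition is \textit{uniform} if all these vectors are uniform.

\begin{definition}[Factors]\label{def:factor}
An instance $\cI'=(A',Q',c')$ with index sets $T,U$ is a \textup{weighted factor} of $\cI$, written $\cI\to\cI'$, if there are weighted partitions $(C,R)$ of $V$ and $(D,S)$ of $W$, with cells indexed by $T$ and $U$, such that $C$ and $D$ respect labels and
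\begin{equation}\label{eq:factor}
AD=CA',\qquad RA=A'S,\qquad QD=S^\top Q',\qquad c=S^\top c'.
\end{equation}
The underlying partition of $V\cup W$ is then called \textup{admissible}. If both weighted partitions are uniform, $\cI'$ is a \textup{factor} of $\cI$. An instance is \textup{reduced} if its only admissible partition consists of singletons.
\end{definition}

The weighted factor depends on the partition but not on the weights. Indeed, $AD=CA'$ determines $A'$, and $SD=I$ gives $Q'=D^\top QD$ and $c'=D^\top c$.

For uniform weights, Definition~\ref{def:factor} says that the partition is \textit{equitable}. This means that the labels and $c$ are constant on cells, and that every block of $A$ and of $Q$ has constant row sums and constant column sums. For bare matrices, $A'=RAD$ is the factor matrix of \cite{GKMS}. For LCQPs, these are the partitions that are stable under the linear-form test of \cite[Algorithm~2]{CCLWY}. Related uses of nonuniform weights occur in the aggregation of LPs \cite{Zipkin}, the lumping of Markov chains \cite{KemenySnell}, and spectral graph theory \cite{Fiol}.

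\begin{definition}[Partition equivalence]\label{def:equiv}
Partition equivalence is the smallest equivalence relation under which every instance is equivalent to each of its factors.
\end{definition}

Only uniform weights occur in this definition. The next one records what is needed to transfer solutions by averaging.

\begin{definition}[Averaging maps]\label{def:map}
Let $\cI$ and $\cI'$ have index sets $V,W$ and $V',W'$. An \textup{averaging map} from $\cI$ to $\cI'$ is a pair of stochastic, label-respecting matrices $X\in\bR^{V'\times V}$ and $Y\in\bR^{W'\times W}$ with
\[
XA=A'Y,\qquad Y^\top c'=c,\qquad Y^\top Q'Y\preceq Q.
\]
\end{definition}

Averaging maps compose by matrix multiplication.

\begin{proposition}\label{prop:transfer}
\begin{enumerate}[(a)]
\item If $(X,Y)$ is an averaging map between LCQPs, then $x\mapsto Yx$ sends feasible points to feasible points and does not increase the objective value.
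\item If $\cI\to\cI'$ as in \eqref{eq:factor}, then $(R,S)$ is an averaging map from $\cI$ to $\cI'$, and $(C,D)$ is one from $\cI'$ to $\cI$.
\end{enumerate}
\end{proposition}

Hence an LCQP and its weighted factors have the same optimal value in $\bR\cup\{\pm\infty\}$, and $S$ and $D$ send optimal solutions to optimal solutions. This is a weighted form of the transfer results in \cite{GKMS,MKK,CCLWY}.

\section{A normal form for partition equivalence}
\label{sec:normal}

This section describes the equivalence classes completely. The entries of the instances may be arbitrary real numbers.

\begin{theorem}\label{thm:normal}
Every instance $\cI$ has an admissible partition that is refined by all its admissible partitions. The corresponding weighted factor $\NF(\cI)$ is reduced. If $\cI\to\cJ$, then $\NF(\cI)\cong\NF(\cJ)$.
\end{theorem}

We call $\NF(\cI)$ the \textit{normal form} of $\cI$. It is a complete invariant.

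\begin{theorem}\label{thm:main}
For two instances $\cI_1$ and $\cI_2$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\cI_1$ and $\cI_2$ are partition equivalent.
\item $\NF(\cI_1)\cong\NF(\cI_2)$.
\item Some instance has both $\cI_1$ and $\cI_2$ as factors.
\item There are rational averaging maps $(X,Y)$ from $\cI_1$ to $\cI_2$ and $(X',Y')$ from $\cI_2$ to $\cI_1$ with $\supp X'=\supp X^\top$ and $\supp Y'=\supp Y^\top$.
\end{enumerate}
If $\cI_1$ and $\cI_2$ are bare matrices, or LPs, then the instance in \textup{(iii)} can be chosen of the same kind.
\end{theorem}

The last sentence shows that Definition~\ref{def:equiv}, restricted to bare matrices, is exactly the relation of \cite{GKMS}. Condition (iv) is an analogue of the theorem on fractional isomorphisms \cite{Tinhofer,RSU}. There the two maps are transposes of each other, while here only their supports are.

\begin{corollary}\label{cor:smallest}
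The normal form $\NF(\cI)$ is partition equivalent to $\cI$. Every instance partition equivalent to $\cI$ has at least as many rows and at least as many columns as $\NF(\cI)$. If equality holds in both counts, it is isomorphic to $\NF(\cI)$.
\end{corollary}

The proofs are in Appendix~\ref{sec:pf-normal}, and they have two main steps. First, a weighted factor gives an averaging map $(CR,DS)$ from $\cI$ to itself. Given two such maps, we take their mean and minimize a weighted norm over the closed convex hull of its powers. The minimizer is fixed by further averaging, so it is constant on the cells of a common coarsening, and it supplies weights for that coarsening. Second, rational weights can be made uniform by replicating rows and columns. Replicating two instances independently over their common normal form gives the instance in (iii).

\paragraph{\textbf{An illustrative example.}} Consider three programs with free variables:
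\begin{align}
\min~&\tfrac12(x_1^2+2x_2^2),&&\textup{s.t.}~~x_1+2x_2\ge3,\label{eq:ex1}\\
\min~&\tfrac12(z_1^2+z_2^2+z_3^2),&&\textup{s.t.}~~z_1+z_2+z_3\ge3,\label{eq:ex2}\\
\min~&\tfrac32y^2,&&\textup{s.t.}~~3y\ge3.\label{eq:ex3}
\end{align}

\textit{(Observation I).} The two columns of \eqref{eq:ex1} have different sums, so color refinement does not reduce it. However, \eqref{eq:ex1} is the factor of \eqref{eq:ex2} for the cells $\{1\},\{2,3\}$, and \eqref{eq:ex3} is the factor of \eqref{eq:ex2} for the cell $\{1,2,3\}$. All three programs are partition equivalent.

\textit{(Observation II).} The weights $S=(\frac13,\frac23)$ make \eqref{eq:ex3} a weighted factor of \eqref{eq:ex1} directly. It is the normal form, and its solution $y=1$ gives the solution $x=(1,1)$.

\textit{(Observation III).} The detour can be very large. For $t>0$, Theorem~\ref{thm:main} shows that the bare matrices $(1~~t)$ and $(1+t)$ are equivalent exactly when $t$ is rational. Suppose that a matrix has both as factors. All its column sums are then equal, so the two column cells that produce $(1~~t)$ have sizes in the ratio $1:t$. For $t=2^k$ the matrix has more than $2^k$ columns. An efficient algorithm must therefore avoid constructing it.

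\section{The complexity of partition equivalence}
\label{sec:complexity}

\subsection{Linear programming computes the normal form}

We identify a pair $(X,Y)$ of square matrices with $Z=\diag(X,Y)$, indexed by $V\cup W$. For a partition $\cP$ of $V\cup W$, consider the following LP in the variables $Z$, $s$, and $\tau$:
\begin{equation}\label{eq:LP}
\begin{aligned}
\max~~&\textstyle\sum_{i,j}s_{ij},\\
\textup{s.t.}~~&0\le s_{ij}\le1,\quad s_{ij}\le Z_{ij},\quad Z\one=\tau\one,\quad\tau\ge1,\\
&XA=AY,\quad QY=Y^\top Q,\quad Y^\top c=\tau c,\\
&Z_{ij}=0\ \text{ whenever $i$ and $j$ lie in different cells of }\cP.
\end{aligned}
\end{equation}
The objective makes the support of $Z$ as large as possible. The semidefinite inequality of Definition~\ref{def:map} has been replaced by the linear equation $QY=Y^\top Q$. For idempotent $Y$ the two are equivalent (Lemma~\ref{lem:psd}).

\begin{algorithm}[ht]
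\caption{Refinement by averaging maps}\label{alg}
\begin{algorithmic}[1]
\Require A rational instance $\cI=(A,Q,c)$.
\State Let $\cP$ partition $V$ by labels and $W$ by labels.
\Repeat
\State Find a rational optimal solution $(Z,s,\tau)$ of \eqref{eq:LP}.
\State Replace $\cP$ by the partition into strongly connected components of $\supp Z$.
\Until{$\cP$ did not change}
\State Weight each cell by the stationary distribution of $Z/\tau$ on it, obtaining $(C,R)$ and $(D,S)$.
\State \textbf{return} $(RAD,\,D^\top QD,\,D^\top c)$, with the labels of the cells.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
Algorithm~\ref{alg} solves fewer than $m+n$ linear programs, runs in polynomial time, and returns $\NF(\cI)$. Partition equivalence of rational instances, and in particular of rational matrices, is decidable in polynomial time.
\end{theorem}

This answers question \eqref{eq:question}. Comparing two normal forms needs no general isomorphism test, because color refinement separates all rows and all columns of a reduced instance.

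\subsection{Linear programming cannot be avoided}

Algorithm~\ref{alg} is much slower than color refinement. The next result shows that its use of linear programming is necessary.

\begin{theorem}\label{thm:hard}
Given a rational matrix $G$ and a rational vector $h$, let
\[
M=\begin{pmatrix}-G&h\\ I&0\\ -I&\one\\ 0&1\end{pmatrix}.
\]
The matrix $(M~~{-M})$ is partition equivalent to the $1\times1$ zero matrix if and only if the system $Gy\le h$, $0\le y\le\one$ is infeasible. Consequently, partition equivalence of rational matrices is P-complete under logarithmic-space reductions.
\end{theorem}

The reduction only copies entries, changes signs, and appends entries $\pm1$. A quasilinear or strongly polynomial test for partition equivalence would thus give a test of the same kind for LP feasibility over the unit cube. In particular, Algorithm~\ref{alg} is not meant as a way to speed up the solution of a single LP.

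\subsection{Comparison with the iterated core factor}

The gap seen in Observation~I also occurs in a standard family of programs. The fractional vertex cover LP of a graph minimizes $\sum_vx_v$ subject to $x\ge0$ and $x_v+x_w\ge1$ for every edge $vw$.

\begin{proposition}\label{prop:gap}
For a fraction $1-o(1)$ of the graphs on $\{1,\dots,n\}$, the fractional vertex cover LP is its own iterated core factor, while its normal form has one variable and one constraint.
\end{proposition}

The results of this section are proved in Appendix~\ref{sec:pf-complexity}.

\section{Reduction beyond partitions}
\label{sec:beyond}

Proposition~\ref{prop:transfer}(a) does not use the support condition of Theorem~\ref{thm:main}(iv). We therefore call two instances \textit{averaging equivalent} if there are averaging maps between them in both directions. This relation is strictly coarser than partition equivalence. For example, the bare matrices $(0~1~2)^\top$ and $(0~2)^\top$ are both reduced, but they are averaging equivalent, since each row of either is a convex combination of the rows of the other.

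\begin{theorem}\label{thm:retract}
Every instance $\cI$ is averaging equivalent to an instance $\Ret(\cI)$ whose only averaging map to itself is the identity. Moreover:
\begin{enumerate}[(a)]
\item $\cI$ and $\cJ$ are averaging equivalent if and only if $\Ret(\cI)\cong\Ret(\cJ)$.
\item Every instance averaging equivalent to $\cI$ has at least as many rows and at least as many columns as $\Ret(\cI)$. If equality holds in both counts, it is isomorphic to $\Ret(\cI)$.
\item For rational instances, $\Ret(\cI)$ can be computed from one LP by solving linear equations, and averaging equivalence is decidable in polynomial time.
\end{enumerate}
\end{theorem}

Thus $\Ret(\cI)$ is the smallest program that can replace $\cI$ by means of averaging maps. It is analogous to the core of a valued structure under fractional homomorphisms \cite{CRZ}. The proof is in Appendix~\ref{sec:pf-beyond}.

\section{Conclusions and future directions}

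Partition equivalence has a normal form, which is the smallest member of its class and is computable in polynomial time. Deciding the relation is as hard as linear programming. It would be useful to identify classes of matrices whose normal form can be found by a fast combinatorial algorithm. Another open direction is the mixed-integer case, where averaging does not preserve feasibility.

\appendix

\section{Proofs for Sections~\ref{sec:pre} and \ref{sec:normal}}
\label{sec:pf-normal}

The first lemma extends \cite[Lemma~A.4]{CCLWY} from uniform averaging to arbitrary projections and adds a converse.

\begin{lemma}\label{lem:psd}
Let $Q\succeq0$ and $\Pi^2=\Pi$. Then $\Pi^\top Q\Pi\preceq Q$ if and only if $Q\Pi=\Pi^\top Q$.
\end{lemma}

\begin{proof}
Put $\Gamma=Q-\Pi^\top Q\Pi$. If $Q\Pi=\Pi^\top Q$, then $\Pi^\top Q\Pi=Q\Pi$, so $\Gamma=(I-\Pi)^\top Q(I-\Pi)\succeq0$. Conversely, let $\Gamma\succeq0$. Since $\Pi^\top\Gamma\Pi=0$, we have $\Gamma\Pi=0$. Hence $Q\Pi=\Pi^\top Q\Pi$, which is symmetric.
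\end{proof}

Let $\cM(\cI)$ be the set of averaging maps from $\cI$ to itself. Let $\cK(\cI)$ be the set of pairs of stochastic, label-respecting matrices $X\in\bR^{V\times V}$ and $Y\in\bR^{W\times W}$ with
\[
XA=AY,\qquad Y^\top c=c,\qquad QY=Y^\top Q.
\]
Both sets are closed, contain the identity, and contain all powers of each of their members. Both are convex. For $\cM(\cI)$ this uses $Q\succeq0$, which makes $Y\mapsto(Yx)^\top Q(Yx)$ convex for each $x$. By Lemma~\ref{lem:psd}, the two sets have the same idempotent members.

\begin{lemma}\label{lem:idem}
Let $T,U$ be labeled sets, and let $C\in\bR^{V\times T}$, $R\in\bR^{T\times V}$, $D\in\bR^{W\times U}$, $S\in\bR^{U\times W}$ be stochastic and label-respecting, with $RC=I$ and $SD=I$. Put $\cI'=(RAD,\,D^\top QD,\,D^\top c)$. Then
\[
\text{\eqref{eq:factor} holds}\iff(CR,DS)\in\cK(\cI)\iff(CR,DS)\in\cM(\cI).
\]
In that case $(R,S)$ is an averaging map from $\cI$ to $\cI'$, and $(C,D)$ is one from $\cI'$ to $\cI$.
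\end{lemma}

\begin{proof}
The pair $(CR,DS)$ is idempotent, which gives the second equivalence.

Assume \eqref{eq:factor}. Then $CRA=CA'S=ADS$, the matrix $QDS=S^\top Q'S$ is symmetric, and $S^\top D^\top c=S^\top c'=c$. So $(CR,DS)\in\cK(\cI)$.

Conversely, assume $(CR,DS)\in\cK(\cI)$. Multiplying $CRA=ADS$ by $D$ on the right gives $CA'=AD$, and multiplying it by $R$ on the left gives $RA=A'S$. Multiplying $QDS=S^\top D^\top Q$ by $D$ on the right gives $QD=S^\top Q'$. Also $c=S^\top D^\top c=S^\top c'$.

For the last assertion, we have $S^\top Q'S=(DS)^\top Q(DS)\preceq Q$ and $D^\top QD=Q'$. The remaining conditions are contained in \eqref{eq:factor} and $c'=D^\top c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Let $x$ be feasible. Each entry of $A'Yx=XAx$ is a convex combination of entries of $Ax$ that are subject to the same constraint as that entry. Each entry of $Yx$ is a convex combination of entries of $x$ with the same bounds. So $Yx$ is feasible. Moreover, $c'^\top Yx=c^\top x$ and $(Yx)^\top Q'(Yx)\le x^\top Qx$. This proves (a), and (b) follows from Lemma~\ref{lem:idem}.
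\end{proof}

The next lemma turns maps into partitions. For doubly stochastic matrices it goes back to \cite{Tinhofer,RSU,Godsil,GKMS}. We use a least-norm argument like that of \cite[Theorem~A.3]{CCLWY}, with a norm adapted to the map. The same argument is classical in proofs of the mean ergodic theorem \cite{Birkhoff}.

\begin{lemma}\label{lem:leastnorm}
Let $Z$ be a rational member of $\cK(\cI)$ or of $\cM(\cI)$. Suppose that no arc of $\supp Z$ joins two different strongly connected components, as is the case when $\supp Z$ is symmetric. Then these components form an admissible partition, with the stationary distributions of $Z$ on them as weights.
\end{lemma}

\begin{proof}
Each component $P$ lies within $V$ or within $W$, and its indices have a common label. The matrix $Z$ is block diagonal, and its block on $P$ is stochastic and irreducible. By the Perron--Frobenius theorem, this block has a unique stationary distribution $\pi_P$, which is positive. It is rational, being the unique solution of a rational linear system.

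Let $\pi$ be the concatenation of the vectors $\pi_P$. Since $\pi^\top Z=\pi^\top$ and $Z\one=\one$, every vector $x$ satisfies
\begin{equation}\label{eq:variance}
\sum_i\pi_ix_i^2-\sum_i\pi_i(Zx)_i^2=\sum_{i,j}\pi_iZ_{ij}\bigl(x_j-(Zx)_i\bigr)^2\ge0.
\end{equation}
Let $H$ be the closed convex hull of $\{Z^k:k\ge0\}$. It is compact, it satisfies $ZH\subseteq H$, and it is contained in $\cK(\cI)$ or in $\cM(\cI)$. The strictly convex function $\phi(F)=\sum_{i,j}\pi_iF_{ij}^2$ has a unique minimizer $\Pi$ on $H$. Applying \eqref{eq:variance} to each column gives $\phi(Z\Pi)\le\phi(\Pi)$. Therefore $Z\Pi=\Pi$.

For a column $x$ of $\Pi$, the left side of \eqref{eq:variance} now vanishes. So $x_j=(Zx)_i=x_i$ whenever $Z_{ij}>0$, and $x$ is constant on each component. Like every member of $H$, the matrix $\Pi$ is block diagonal, and its block on $P$ has $\pi_P$ as a stationary distribution. All rows of that block are equal, so they equal $\pi_P^\top$. Thus $\Pi=\diag(CR,DS)$ for the weighted partitions in the statement, and Lemma~\ref{lem:idem} applies.
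\end{proof}

\begin{lemma}\label{lem:compose}
\begin{enumerate}[(a)]
\item If $\cI\to\cI'$ and $\cI'\to\cI''$, then $\cI\to\cI''$ by the composite partition.
\item If $\cI\to\cI'$ and $\cI\to\cI''$, and the first partition refines the second, then $\cI'\to\cI''$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(C_1,R_1)$ and $(D_1,S_1)$ witness $\cI\to\cI'$.

(a) If $(C_2,R_2)$ and $(D_2,S_2)$ witness $\cI'\to\cI''$, then $(C_1C_2,R_2R_1)$ and $(D_1D_2,S_2S_1)$ are weighted partitions. Each identity in \eqref{eq:factor} follows for them by applying it twice.

(b) Let $(C,R)$ and $(D,S)$ witness $\cI\to\cI''$. Write $C=C_1C_2$ and $D=D_1D_2$ with partition matrices $C_2,D_2$, which respect labels. Put $R_2=RC_1$ and $S_2=SD_1$. Then $(C_2,R_2)$ and $(D_2,S_2)$ are weighted partitions, and
\begin{align*}
A'D_2&=R_1AD=R_1CA''=C_2A'',&R_2A'&=RAD_1=A''SD_1=A''S_2,\\
Q'D_2&=D_1^\top QD=D_1^\top S^\top Q''=S_2^\top Q'',&c'&=D_1^\top c=D_1^\top S^\top c''=S_2^\top c''.\qedhere
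\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The partition into singletons is admissible. Given two admissible partitions, let $\Pi_1,\Pi_2\in\cK(\cI)$ be the corresponding idempotents from Lemma~\ref{lem:idem}. Their mean is a rational member of $\cK(\cI)$ with symmetric support. Its components are the cells of the finest common coarsening of the two partitions. By Lemma~\ref{lem:leastnorm}, this coarsening is admissible. As there are finitely many partitions, some admissible partition is refined by all the others.

Its weighted factor $\NF(\cI)$ is reduced, since otherwise Lemma~\ref{lem:compose}(a) would give a strictly coarser admissible partition of $\cI$.

Now let $\cI\to\cJ$. Lemma~\ref{lem:compose}(b) gives $\cJ\to\NF(\cI)$. Applying it again to the two weighted factors $\NF(\cI)$ and $\NF(\cJ)$ of $\cJ$ gives $\NF(\cI)\to\NF(\cJ)$. Since $\NF(\cI)$ is reduced, the cells of this last weighted factor are singletons, so it is an isomorphism.
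\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (iii)$\Rightarrow$(i) is immediate, and (i)$\Rightarrow$(ii) follows from Theorem~\ref{thm:normal}. Write $\cI_a=(A_a,Q_a,c_a)$ with index sets $V_a,W_a$ for $a=1,2$. Under (ii), the two instances have a common weighted factor $\cI_0=(A_0,Q_0,c_0)$ with index sets $T,U$. Let $(C_a,R_a)$ and $(D_a,S_a)$ witness $\cI_a\to\cI_0$.

\smallskip
(ii)$\Rightarrow$(iii). We use a product construction, similar in spirit to that of common coverings of graphs \cite{Leighton}. Let $K$ be a common denominator of all weights, and let $[K]=\{1,\dots,K\}$. For $t\in T$ and $a=1,2$, choose a function $f_{a,t}:[K]\to V_a$ that takes each value $v$ exactly $K(R_a)_{tv}$ times. Put $\tilde V=T\times[K]^2$, and give $(t,k_1,k_2)$ the label of $t$. Let $(\tilde C_a,\tilde R_a)$ be the uniform partition of $\tilde V$ into the fibers of the surjection
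\[
\tilde V\to V_a,\qquad(t,k_1,k_2)\mapsto f_{a,t}(k_a).
\]
On a fiber for $a=1$, the coordinate $t$ is fixed and $k_2$ is uniformly distributed, and likewise with the roles exchanged. Hence
\[
\tilde R_1\tilde C_2=C_1R_2,\qquad\tilde R_2\tilde C_1=C_2R_1.
\]
Define $\tilde W=U\times[K]^2$ and $(\tilde D_a,\tilde S_a)$ in the same way, so that
\[
\tilde S_1\tilde D_2=D_1S_2,\qquad\tilde S_2\tilde D_1=D_2S_1.
\]
The matrices $\tilde C_0=\tilde C_aC_a$ and $\tilde S_0=S_a\tilde S_a$ do not depend on $a$. Indeed, the first describes the partition into the sets $\{t\}\times[K]^2$, and row $u$ of the second is uniform on $\{u\}\times[K]^2$. Define
\begin{align*}
\tilde A&=\tilde C_1A_1\tilde S_1+\tilde C_2A_2\tilde S_2-\tilde C_0A_0\tilde S_0,\\
\tilde Q&=\tilde S_1^\top Q_1\tilde S_1+\tilde S_2^\top Q_2\tilde S_2-\tilde S_0^\top Q_0\tilde S_0,\qquad\tilde c=\tilde S_0^\top c_0.
\end{align*}
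Put $\Delta=A_2-C_2A_0S_2$ and $\Gamma=Q_2-S_2^\top Q_0S_2$. Then
\[
\tilde A=\tilde C_1A_1\tilde S_1+\tilde C_2\Delta\tilde S_2,\qquad\tilde Q=\tilde S_1^\top Q_1\tilde S_1+\tilde S_2^\top\Gamma\tilde S_2.
\]
Proposition~\ref{prop:transfer}(b) gives $\Gamma\succeq0$. So $\tilde Q\succeq0$, and $(\tilde A,\tilde Q,\tilde c)$ is an instance. By \eqref{eq:factor}, we have $\Delta D_2=0$, $R_2\Delta=0$, and $\Gamma D_2=0$. Therefore
\begin{align*}
\tilde A\tilde D_1&=\tilde C_1A_1+\tilde C_2\Delta D_2S_1=\tilde C_1A_1,\\
\tilde R_1\tilde A&=A_1\tilde S_1+C_1R_2\Delta\tilde S_2=A_1\tilde S_1,\\
\tilde Q\tilde D_1&=\tilde S_1^\top Q_1+\tilde S_2^\top\Gamma D_2S_1=\tilde S_1^\top Q_1,\\
\tilde c&=\tilde S_1^\top S_1^\top c_0=\tilde S_1^\top c_1.
\end{align*}
Thus $\cI_1$ is a factor of this instance, and by symmetry so is $\cI_2$. No new labels were introduced. If $Q_1=0$ and $Q_2=0$, then $\tilde Q=0$, and if $c_1=0$, then $\tilde c=0$. This proves the last sentence of the theorem.

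\smallskip
(ii)$\Rightarrow$(iv). By Proposition~\ref{prop:transfer}(b), the compositions $(C_2R_1,D_2S_1)$ and $(C_1R_2,D_1S_2)$ are rational averaging maps. An entry of either is positive exactly when its two indices lie over the same index of $\cI_0$. So their supports are transposes of each other.

\smallskip
(iv)$\Rightarrow$(ii). Regard $\supp X$ as a bipartite graph on the disjoint union of $V_1$ and $V_2$. It has no isolated vertex, since $X$ and $X'$ are stochastic. Its connected components have constant labels, and they induce partitions $C_1$ of $V_1$ and $C_2$ of $V_2$ with a common index set. Define $D_1,D_2$ from $\supp Y$ in the same way. Then
\[
XC_1=C_2,\qquad YD_1=D_2,\qquad Y'D_2=D_1.
\]
An entry of $X'X$ or $Y'Y$ is positive exactly when its two indices have a common neighbor. So $(X'X,Y'Y)\in\cM(\cI_1)$ has symmetric support, and its components are the cells of $C_1$ and $D_1$. By Lemma~\ref{lem:leastnorm}, these cells form an admissible partition of $\cI_1$. Likewise, $C_2$ and $D_2$ give an admissible partition of $\cI_2$. The two weighted factors $(A_a',Q_a',c_a')$ satisfy
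\begin{gather*}
C_2A_1'=XC_1A_1'=XA_1D_1=A_2YD_1=A_2D_2=C_2A_2',\\
Q_2'=D_1^\top Y^\top Q_2YD_1\preceq D_1^\top Q_1D_1=Q_1',\qquad c_2'=D_1^\top Y^\top c_2=c_1'.
\end{gather*}
Using $Y'$ gives $Q_1'\preceq Q_2'$ as well. Hence the two weighted factors coincide, and Theorem~\ref{thm:normal} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smallest}]
The instances $\cI$ and $\NF(\cI)$ have isomorphic normal forms, so they are partition equivalent. If $\cJ$ is partition equivalent to $\cI$, then $\cJ\to\NF(\cJ)\cong\NF(\cI)$. This gives both inequalities. If both are equalities, all cells are singletons.
\end{proof}

\section{Proofs for Section~\ref{sec:complexity}}
\label{sec:pf-complexity}

\begin{lemma}\label{lem:iso}
Isomorphism of reduced rational instances is decidable in polynomial time.
\end{lemma}

\begin{proof}
We run color refinement with ordered classes. Initially, group and sort the rows by label, and the columns by label and then by $c_j$. In each round, assign to row $i$ the list of sums $\sum_{j\in J}A_{ij}$ over the column classes $J$. Assign to column $j$ the list of sums $\sum_{i\in P}A_{ij}$ over the row classes $P$, followed by the sums $\sum_{j'\in J}Q_{jj'}$ over the column classes $J$. All lists follow the current order of the classes. Split every class according to these lists, and order its pieces lexicographically.

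After at most $m+n$ rounds no class splits. The partition is then equitable, hence admissible, and so it consists of singletons. We obtain linear orders on $V$ and $W$ that are preserved by every isomorphism. Two reduced instances are therefore isomorphic exactly when they agree after being put in these orders.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Consider a round with current partition $\cP$. By the last constraint of \eqref{eq:LP}, the new partition refines $\cP$. In particular, the cells always have constant labels. There are initially at least two cells, so there are at most $m+n-1$ rounds.

Let $\cK_\cP$ consist of the members of $\cK(\cI)$ that are block diagonal with respect to $\cP$. It contains the identity. Let $E$ be the union of the supports of its members. Every feasible solution of \eqref{eq:LP} has $Z/\tau\in\cK_\cP$, so its value is at most $|\supp Z|\le|E|$. By convexity, some member of $\cK_\cP$ has support $E$, and a large multiple of it attains the value $|E|$. Hence every optimal solution has $\supp Z=E$.

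Let $\cP^*$ be the coarsest admissible partition, and let $\Pi^*\in\cK(\cI)$ be a corresponding idempotent. We claim that $\cP^*$ always refines $\cP$. This holds initially. If it holds before a round, then $\Pi^*\in\cK_\cP$, so $\supp\Pi^*\subseteq\supp Z$. Each cell of $\cP^*$ thus lies in one strongly connected component of $\supp Z$, which proves the claim.

In the last round, the strongly connected components of $\supp Z$ are the cells of $\cP$, and no arc joins two of them. Lemma~\ref{lem:leastnorm}, applied to $Z/\tau$, shows that $\cP$ is admissible with the weights chosen by the algorithm. So $\cP$ refines $\cP^*$. It follows that $\cP=\cP^*$, and the output is $\NF(\cI)$.

Each LP has $O((m+n)^2)$ variables and constraints, and its coefficients are read from the original input. Thus bit lengths do not grow from round to round. Rational LPs and rational linear systems can be solved in polynomial time \cite{Schrijver}, so the algorithm runs in polynomial time. To decide partition equivalence, compute both normal forms and apply Lemma~\ref{lem:iso} and Theorem~\ref{thm:main}.
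\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $A=(M~~{-M})$. The matrix $(0)$ is reduced. By Theorems~\ref{thm:normal} and \ref{thm:main}, it is partition equivalent to $A$ exactly when $A\to(0)$. All row sums of $A$ vanish, so by \eqref{eq:factor} this happens exactly when $p^\top M=0$ for some rational vector $p$ with all entries positive. Since $M$ is rational, it is enough that a real such vector exists.

Stiemke's lemma \cite{Schrijver} states that such a vector exists if and only if no $\xi$ satisfies $M\xi\ge0$ and $M\xi\ne0$. For $\xi=(y,\lambda)$, the inequality $M\xi\ge0$ reads
\[
Gy\le\lambda h,\qquad0\le y\le\lambda\one,\qquad\lambda\ge0.
\]
If $\lambda=0$, then $y=0$ and $M\xi=0$. If $\lambda>0$, then $M\xi\ne0$ and $y/\lambda$ solves the given system. Conversely, a solution $y$ of the system gives $\xi=(y,1)$. This proves the first assertion.

LP feasibility is P-hard \cite{DLR}, and the usual encoding of the circuit value problem stays in the unit cube. It has one variable per gate, fixes the inputs, and requires the output to be $1$. A negation is expressed by $y_g=1-y_a$, and a conjunction by $y_g\le y_a$, $y_g\le y_b$, and $y_g\ge y_a+y_b-1$. The matrix $A$ is computable in logarithmic space, and P is closed under complement. So partition equivalence is P-hard. It lies in P by Theorem~\ref{thm:algorithm}.
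\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Here $A$ is the edge--vertex incidence matrix, $c=\one$, and $Q=0$. All rows have the same label, and so do all columns.

Take an equitable partition of this instance. The edges in one row cell all have their ends in the same pair of vertex cells, possibly equal. The vertices in one column cell all meet the same number of edges from each row cell. So they have the same number of neighbors in each vertex cell. For almost all graphs, color refinement separates all vertices \cite{BES}, which means that the only vertex partition with this property consists of singletons. The row cells are then singletons too. Hence the LP is its own iterated core factor.

In almost all graphs, any two vertices have at least $n/5$ common neighbors, and every independent set has at most $3\log_2n$ vertices. Both facts follow from a union bound, the first together with Chernoff's inequality. The connectivity then exceeds the independence number for large $n$. By the theorem of Chv\'atal and Erd\H{o}s \cite{CE}, any two vertices of such a graph are joined by a Hamilton path. So every edge lies on a Hamilton cycle.

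Let the row vector $R$ be the mean, over all Hamilton cycles, of the uniform distribution on the edges of the cycle. It is positive and rational, and $RA=\frac2n\one^\top$. With one row cell, one column cell, and $S=\frac1n\one^\top$, the identities \eqref{eq:factor} hold for $A'=2$, $Q'=0$, and $c'=n$. The normal form is therefore $\min\{ny:2y\ge1,\ y\ge0\}$.
\end{proof}

\section{Proofs for Section~\ref{sec:beyond}}
\label{sec:pf-beyond}

We use the following standard facts about a square stochastic matrix $X$ \cite{KemenySnell}. Its \textit{closed classes} are the strongly connected components of $\supp X$ that no arc leaves. The means $\frac1k(I+X+\dots+X^{k-1})$ converge to an idempotent matrix $X^\infty$ with $XX^\infty=X^\infty$. Moreover, $X^\infty=CR$, where row $t$ of $R$ is the stationary distribution of the closed class $t$, and $C_{vt}$ is the probability that the chain started at $v$ reaches that class. The matrices $C$ and $R$ are stochastic, they satisfy $RC=I$, and they are obtained from $X$ by solving linear equations.

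\begin{proof}[Proof of Theorem~\ref{thm:retract}]
By convexity, there is $(X,Y)\in\cK(\cI)$ whose support contains the supports of all members of $\cK(\cI)$. Write $X^\infty=CR$ and $Y^\infty=DS$ as above, and give each closed class the common label of its indices. Then $C,R,D,S$ respect labels, and $(CR,DS)\in\cK(\cI)$. By Lemma~\ref{lem:idem}, the instance
\[
\Ret(\cI)=(RAD,\ D^\top QD,\ D^\top c)
\]
is averaging equivalent to $\cI$.

Let $(F,G)$ be an averaging map from $\Ret(\cI)$ to itself. Since $\cM(\Ret(\cI))$ is closed, convex, and closed under powers, it contains $(F^\infty,G^\infty)$. The composition $(CF^\infty R,\,DG^\infty S)$ is then an idempotent member of $\cM(\cI)$. By Lemma~\ref{lem:psd}, it belongs to $\cK(\cI)$. So its support is contained in that of $(X,Y)$.

Take an index $v$ in a closed class $t$ of $X$. Row $v$ of $CF^\infty R$ is $\sum_{t'}F^\infty_{tt'}R_{t',\cdot}$, and it must be supported in the class $t$. Hence $F^\infty_{tt'}=0$ for $t'\ne t$. It follows that $F^\infty=I$, and $F=FF^\infty=F^\infty=I$. In the same way $G=I$. This proves the first assertion.

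(b) Let $\cJ$ be averaging equivalent to $\cI$. There are averaging maps $(X_1,Y_1)$ from $\Ret(\cI)$ to $\cJ$ and $(X_2,Y_2)$ from $\cJ$ to $\Ret(\cI)$. By the first assertion, $X_2X_1=I$ and $Y_2Y_1=I$. Comparing ranks gives both inequalities. If both are equalities, then $X_1$ and $Y_1$ are square stochastic matrices with nonnegative inverses, so they are permutation matrices. The semidefinite inequalities for the two maps are then opposite to each other, and hence are equalities. So $(X_1,Y_1)$ is an isomorphism.

(a) If $\cI$ and $\cJ$ are averaging equivalent, apply (b) to each of them. It shows that $\Ret(\cI)$ and $\Ret(\cJ)$ have the same dimensions, and then that they are isomorphic. The converse follows by composing maps.

(c) As shown in the proof of Theorem~\ref{thm:algorithm}, the first round of Algorithm~\ref{alg} gives a rational member $Z/\tau$ of $\cK(\cI)$ with maximal support. The matrices $C,R,D,S$ are then found by solving linear equations. Finally, $\Ret(\cI)$ is reduced, because by Lemma~\ref{lem:idem} an admissible partition with a cell of size at least two would give an averaging map other than the identity. So Lemma~\ref{lem:iso} decides the condition in (a) in polynomial time.
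\end{proof}

\end{document}
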